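# BOUNDED JOINT DENSITIES AND THE MIXING RATE NEEDED IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A kernel density estimate often has the same limit law for dependent observations as for independent ones. One of the first theorems of this kind is due to Roussas [14]. He considered a stationary Markov process satisfying Doeblin's hypothesis $(D_0)$ and assumed a common bound for the joint densities of all pairs and all triples of observations. His condition on the bandwidth $h$ amounts to $nh\to\infty$ and $nh^2\to0$.

Later authors replaced $(D_0)$ by a condition on the strong mixing coefficients $\alpha(k)$ and kept the bound for pairs only. The rate they arrived at is $\alpha(k)=o(k^{-2})$, or the slightly stronger $\sum k\alpha(k)<\infty$; see Robinson [13] and Bosq, Merlevède and Peligrad [2], and also [6] and [8]. The same exponent appears for reversible chains in [10]. An exponent larger than 2 is assumed in [7], although joint densities of every order are bounded there.

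We show that the bound on triples has a definite value: it lowers the exponent from 2 to exactly $3/2$. More generally, consider a stationary sequence in $R^d$ and a point $x$ at which its density is continuous and positive. Suppose that the joint densities of up to $r$ observations, $r\ge2$, are uniformly bounded near $x$. Let $b_n=h_n^d\to0$ and $nb_n\to\infty$. By the *usual limit* we mean the normal limit of the estimate, centered at its mean, that holds for independent observations. We prove the following.

(a) A nonincreasing bound on $\alpha(k)$ guarantees the usual limit for all such bandwidths if and only if that bound is $o(k^{-r/(r-1)})$.

(b) For $0<a\le r/(r-1)$, the condition $\alpha(k)=O(k^{-a})$ guarantees the usual limit for a given bandwidth sequence if and only if
$$n^{\gamma}b_n\to0,\qquad \gamma=\frac{1-a+2a/r}{1+a}.$$

(c) For Markov processes the bound on pairs already gives the case $r=\infty$. Summability of $\alpha(k)$ then suffices for all bandwidths, and (b) holds for $0<a<1$ with $\gamma=(1-a)/(1+a)$.

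The table lists the resulting sufficient conditions in the main cases. None of the six exponents can be lowered, if summability is read as the exponent 1.

| Bounded joint densities | All bandwidths | Bandwidths with $nb_n^2\to0$ |
|---|---|---|
| pairs | $o(k^{-2})$ | $O(k^{-1})$ |
| pairs and triples | $o(k^{-3/2})$ | $O(k^{-3/5})$ |
| pairs, Markov process | $\sum\alpha(k)<\infty$ | $O(k^{-1/3})$ |

Sufficiency is obtained in section 2, and the examples proving necessity are constructed in section 3. Section 4 treats Markov processes and determines how far $(D_0)$ can be relaxed, on the polynomial scale, in two theorems of [14].

In section 5 we give lower bounds for arbitrary estimates. They determine the minimax rate, in probability, at a point and over Hölder classes, for every finite $r\ge2$ and every polynomial mixing rate. For example, on the line, with a Lipschitz first derivative and bounded densities of pairs and triples, the rate $n^{-2/5}$ is attainable if and only if $a\ge3/2$. With pairs alone, the best rate at $a=3/2$ is $n^{-3/8}$. The inequalities and the limit theorem for arrays on which the positive results rest are proved in an appendix.

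The sufficiency in (a) for $r=2$ is essentially the known result cited above. To our knowledge, the dependence of these thresholds on $r$ is new. The nearest earlier work on Markov chains is that of Athreya and Atuncar [1], who obtain normality for Harris chains by regeneration. That small bandwidths can hide long-range dependence is known for linear processes [16].

Several of our tools are also borrowed. We compare characteristic functions as Newman [11] did for associated variables; see Rio [12] for a related method under strong mixing. Rare long spells are a classical source of counterexamples for mixing sequences ([5], [3]). The improved exponent comes from estimating the covariances in the comparison a whole rectangle of index pairs at a time, which brings in the $r$-th moments of block sums.

## 2. Asymptotic normality

Let $\{X_j\}$, $j\in Z$, be strictly stationary in $R^d$ with marginal density $p$. We denote by $\alpha(k)$ the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_j,\,j\le0)$ and $B\in\sigma(X_j,\,j\ge k)$. We denote by $\beta(k)$ the total variation distance between the joint law of these two parts of the sequence and the product of their laws. Thus $\alpha(k)\le\beta(k)$. The letter $C$ stands for constants which may change from line to line.

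As in [14], a *kernel* is a bounded integrable function $K$ with $\int K=1$ and $\|z\|^d|K(z)|\to0$ as $\|z\|\to\infty$. Bandwidths $h=h_n$ are *admissible* if $b=b_n=h_n^d$ satisfies $b\to0$ and $nb\to\infty$. In sections 2–4, $x$ is a point at which $p$ is continuous and positive. We set
$$p_n(x)=\frac1{nb}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad Z_n=(nb)^{1/2}[p_n(x)-Ep_n(x)],\qquad \sigma^2=p(x)\int K^2 .$$
We use Bochner's lemma ([14], Theorem 2.1): if $f$ is integrable and continuous at $x$, and $G$ is $K$ or $K^2$, then
$$b^{-1}\int G((x-y)/h)f(y)\,dy\to f(x)\int G. \tag{2.1}$$

Let $r\in\{2,3,\dots,\infty\}$.

CONDITION $(B_r)$. There are a neighborhood $U$ of $x$ and a constant $M$ such that, for every finite $m\le r$ and all $j_1<\dots<j_m$, the law of $(X_{j_1},\dots,X_{j_m})$ has on $U^m$ a density bounded by $M^m$.

If $U=R^d$, we say that $(B_r)$ holds *globally*. For finite $r$ put $a_r=r/(r-1)$. The exponents $a$ for which the bandwidth will matter are those satisfying
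$$0<a\le a_r\quad(r<\infty),\qquad\qquad 0<a<1\quad(r=\infty). \tag{2.2}$$
For these we define, with $1/\infty=0$,
$$\kappa=1-a+2a/r,\qquad \gamma=\kappa/(1+a). \tag{2.3}$$
Then $\kappa>0$, $\kappa\ge a/r$ and $0<\gamma<1$.

We check the assumptions of the appendix for $\xi_j=K((x-X_j)/h)/\|K\|_\infty$. Since $\|z\|^d|K(z)|$ is bounded,
$$|\xi_j|\le|\xi_j|1_U(X_j)+Cb. \tag{2.4}$$
Expanding a product of such bounds and using $(B_r)$, we get $E|\xi_{j_1}\cdots\xi_{j_m}|\le(Cb)^m$ for distinct indices and $m\le r$, with $C$ independent of $m$. This gives (A1) and (A2), while (A3) follows from (2.1). Theorem 1 of the appendix therefore yields the following result.

THEOREM 2.1. *Asymptotic normality. Assume $(B_r)$, and let the bandwidths be admissible. Then $Z_n$ converges in law to $N(0,\sigma^2)$ in each of the following cases:*

(i) *$r<\infty$ and $\alpha(k)=o(k^{-r/(r-1)})$, or $r=\infty$ and $\sum\alpha(k)<\infty$;*

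(ii) *$\alpha(k)=O(k^{-a})$ with $a$ as in* (2.2), *and $n^\gamma b_n\to0$.*

## 3. Examples showing that the conditions are necessary

All our examples have the following form. Take finitely or countably many integers $L_i\ge1$ and numbers $\theta_i\in(0,1)$ with $\sum\theta_iL_i<\infty$. Let $\varepsilon_{il}$, $l\in Z$, be independent Bernoulli variables with means $\theta_i$. If $\varepsilon_{il}=1$, a *spell* of type $i$ occupies the times $l,\dots,l+L_i-1$. The time remaining in such spells is
$$R_{ij}=\max\{(l+L_i-j)\varepsilon_{il}:\ j-L_i<l\le j\}.$$
Type $i$ is *active* at time $j$ if $R_{ij}>0$. Almost surely only finitely many types are active, so $R_j=(R_{ij})_i$ is a stationary Markov chain on a countable set.

Attach a density $g_\rho$ to each state $\rho$. Given $\{R_j\}$, let the $X_j$ be independent with densities $g_{R_j}$. Then $\{(R_j,X_j)\}$ is also a stationary Markov process.

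LEMMA 3.1. *The process $\{(R_j,X_j)\}$, and hence $\{X_j\}$, satisfies*
$$\beta(k)\le2\sum_{i:\,L_i>k}\theta_iL_i .$$
*If $r<\infty$ and $E\,g_{R_0}(y)^r\le M^r$ for all $y$, then $(B_r)$ holds globally with the constant $M$.*

PROOF. Write $X_j$ as a function of $R_j$ and an auxiliary uniform variable, these variables being independent. Delete all spells beginning at times $l\le0$. The resulting process at times $j\ge k$ is independent of the original process at times $j\le0$. It differs from the original process at times $j\ge k$ with probability at most $\sum\theta_i(L_i-k)^+$. So the joint law and the product law in the definition of $\beta(k)$ are both within this distance of one and the same law. This proves the first assertion.

By Hölder's inequality, the joint density of $m\le r$ observations satisfies
$$E\prod_{l=1}^m g_{R_{j_l}}(y_l)\le\prod_{l=1}^m[E\,g_{R_0}(y_l)^m]^{1/m}\le M^m.\qquad\square$$

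For $0<\nu<\infty$, let $P_\nu$ be a Poisson variable of mean $\nu$, standardized to have mean 0 and variance 1. Let $P_\infty$ be standard normal.

LEMMA 3.2. *Assume* (2.2), *let the bandwidths be admissible, and let $0<c<1$. Suppose that integers $n_i,L_i\to\infty$ satisfy*
$$b_{n_i}L_i^\kappa\to1,\qquad c\,n_iL_i^{-1-a}\to\nu\in(0,\infty]. \tag{3.1}$$
*After passing to a subsequence of $(n_i,L_i)$, there is a process of the above form which satisfies $(B_r)$ globally and*
$$\beta(k)\le4c\,(\min\{L_i:L_i>k\})^{-a}, \tag{3.2}$$
*and for which $Z_{n_i}$ converges in law to $N+\tau P_\nu$. Here $\tau\ne0$, and $N\sim N(0,\sigma^2)$ is independent of $P_\nu$.*

PROOF. *Construction.* Put
$$\theta_i=cL_i^{-1-a},\qquad \pi_i=\theta_iL_i,\qquad A_i=L_i^{a/r}.$$
By (3.1),
$$\pi_iL_iA_i^2b_{n_i}\to c,\qquad n_i\theta_i\to\nu,\qquad L_i/n_i\to0. \tag{3.3}$$
Choosing terms recursively, we thin the sequence so that $\sum\pi_i\le1/2$, $\pi_{i+1}\le\pi_i/2$, and
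$$L_{i-1}/L_i\to0,\qquad n_i\pi_{i+1}\to0,\qquad L_{i-1}A_{i-1}^2b_{n_i}\to0. \tag{3.4}$$
If $r<\infty$ we also require $A_{i+1}\ge2A_i$ and $A_{i+1}b_{n_i}\to\infty$. Lemma 3.1 gives (3.2). Note that $w_0=P(R_0=0)\ge1/2$.

Suppose first that $r<\infty$. Let $p$ be any bounded density which is continuous and positive at $x$. Choose $B$ so that the integral of $K$ over the centered ball of volume $B$ is positive. Let $D_i$ be the ball with center $x$ and volume $B/A_i$, and let $f_i$ be the uniform density on $D_i\setminus D_{i+1}$. Let $w_i\le\pi_i$ be the probability that $i$ is the largest active type at time 0. Define
$$g_\rho=f_i\ \text{ if $i$ is the largest active type in }\rho,\qquad g_0=w_0^{-1}\Big(p-\sum_{i\ge1}w_if_i\Big).$$
The $f_i$ have disjoint supports, and $w_if_i\le2\pi_iA_i/B\to0$. Hence $g_0$ is a density provided $L_1$ was taken large enough, and $X_j$ has density $p$. Moreover $\pi_iA_i^r=c$, so
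$$E\,g_{R_0}(y)^r\le(2\|p\|_\infty)^r+c(2/B)^r .$$
Thus $(B_r)$ holds globally.

If $r=\infty$, tile $R^d$ by half-open unit cubes, one of them centered at $x$. Put the cubes in one-to-one correspondence with the states, the cube containing $x$ corresponding to the state 0. Let $g_\rho$ be uniform on the cube of $\rho$. All joint densities are then at most 1. Since $X_j$ determines $R_j$, the sequence $\{X_j\}$ is Markov. Every state has positive probability, so $p$ is strictly positive, and $p=w_0$ near $x$.

In both cases $p-w_0g_0$ is continuous at $x$ and vanishes there.

*The normal component.* From now on $n=n_i$. Write $\zeta_j=K((x-X_j)/h)$ and $\mu(\rho)=\int K((x-y)/h)g_\rho(y)\,dy$. Then $Z_n=Z'+Z''$, where
$$Z'=(nb)^{-1/2}\sum_{j=1}^n[\zeta_j-\mu(R_j)],\qquad Z''=(nb)^{-1/2}\sum_{j=1}^n[\mu(R_j)-E\mu(R_j)].$$
Given $\{R_j\}$, the summands of $Z'$ are independent, centered and $O((nb)^{-1/2})$. In the conditional variance of $Z'$, the terms with $R_j\ne0$ have total expectation at most
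$$b^{-1}\int K^2((x-y)/h)\,(p-w_0g_0)(y)\,dy\to0 .$$
By the ergodic theorem and (2.1), the terms with $R_j=0$ contribute $w_0g_0(x)\int K^2=\sigma^2$ in the limit. The conditional characteristic function of $Z'$ therefore converges in probability to that of $N(0,\sigma^2)$. As $Z''$ is a function of $\{R_j\}$, it remains to show that $Z''\to\tau P_\nu$ in law.

*Removal of the other types.* Let $R_j^+$ be $R_j$ with the coordinates of index greater than $i$ set to zero. Let $R_j^-$ be $R_j^+$ with coordinate $i$ also set to zero. By (3.4),
$$E\sum_{j\le n}|\mu(R_j)-\mu(R_j^+)|\le Cn\pi_{i+1}\to0,$$
so $R_j$ may be replaced by $R_j^+$ in $Z''$.

Let $I_j$ indicate that type $i$ is active at time $j$. Put $\mu_j=\mu(R_j^-)$ and $\bar\mu=E\mu_j$. Let $\mu^*=\int K((x-y)/h)f_i(y)\,dy$ if $r<\infty$, and $\mu^*=0$ if $r=\infty$. Then
$$\mu(R_j^+)=(\mu^*-\bar\mu)I_j+\mu_j-I_j(\mu_j-\bar\mu)+I_j[\mu(R_j^+)-\mu^*]. \tag{3.5}$$

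We have $|\mu_j|\le CA_{i-1}b$, and $\mu_j,\mu_k$ are independent when $|j-k|\ge L_{i-1}$. The sequences $\{I_j\}$ and $\{\mu_j\}$ are independent of each other. The sums of the second and of the third terms in (3.5) thus have variances at most
$$CnL_{i-1}A_{i-1}^2b^2=o(nb).$$
The last term in (3.5) vanishes if $r<\infty$. If $r=\infty$, it is bounded by $I_j\,o(b)$, because $\|z\|^d|K(z)|\to0$. Its values are independent at distances at least $L_i$, so its sum has variance at most $nL_i\pi_i\,o(b^2)$. This is $o(nb)$ by (3.3).

For the coefficient of the first term we claim that
$$(\mu^*-\bar\mu)/(A_ib)\to k_0\ne0. \tag{3.6}$$
If $r=\infty$, then $\bar\mu/b\to w_0$, and $k_0=-w_0$. If $r<\infty$, then $\bar\mu=o(A_ib)$. The volume of $D_{i+1}$ is $o(b)$, while the volume of $D_i$ divided by $b$ is asymptotic to $BL_i^{\kappa-a/r}$, which tends to $B$ or to $\infty$. So (3.6) follows from the choice of $B$ and from $\int K=1$.

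*The Poisson component.* Let
$$Q=\sum_{l=1}^n\varepsilon_{il},\qquad N_j=\sum_{j-L_i<l\le j}\varepsilon_{il},$$
so that $I_j=N_j-(N_j-1)^+$. The difference $\sum_{j\le n}N_j-L_iQ$ is a linear combination of at most $2L_i$ of the $\varepsilon_{il}$, with coefficients bounded by $L_i$. Also $E[(N_j-1)^+]^2\le EN_j(N_j-1)\le\pi_i^2$. Consequently
$$\operatorname{Var}\Big(\sum_{j\le n}I_j-L_iQ\Big)\le C(L_i^3\theta_i+nL_i\pi_i^2)=o(L_i^2n\theta_i).$$
Together with (3.3) and (3.6), this gives
$$Z''=k_0c^{1/2}\,\frac{Q-n\theta_i}{(n\theta_i)^{1/2}}+o_P(1).$$
The variable $Q$ is binomial, with $\theta_i\to0$ and $n\theta_i\to\nu$. The lemma follows with $\tau=k_0c^{1/2}$. $\square$

THEOREM 3.1. *Necessity. Let $K$ be any kernel.*

(i) *Assume* (2.2), *and let the bandwidths be admissible with $\limsup n^\gamma b_n>0$. There is a stationary sequence satisfying $(B_r)$ globally, with $\beta(k)=O(k^{-a})$, for which a subsequence of $Z_n$ has a limit law with variance larger than $\sigma^2$.*

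(ii) *Let $r<\infty$, and let $\bar\alpha(k)$ be nonincreasing with $\limsup k^{r/(r-1)}\bar\alpha(k)>0$. Take $b_n=n^{-1/(2r-1)}$. There is a stationary sequence satisfying $(B_r)$ globally, with $\beta(k)\le\bar\alpha(k)$ for all $k$, for which no centering and scaling constants give $p_n(x)$ a nondegenerate normal limit.*

*For $r<\infty$, the marginal density may be any bounded density which is continuous and positive at $x$, and the sequence is a function of a Markov process obeying the same mixing bound. For $r=\infty$, the sequence is itself Markov, $p$ is strictly positive and constant near $x$, and all joint densities are at most* 1.

PROOF. For (i), choose $n_i$ along which $n^\gamma b_n$ tends to a limit in $(0,\infty]$, and let $L_i=\lceil b_{n_i}^{-1/\kappa}\rceil$. Then $n_iL_i^{-1-a}\sim(n_i^\gamma b_{n_i})^{1/\gamma}$, so Lemma 3.2 applies.

For (ii), take $a=a_r$, so that $\gamma=1/(2r-1)$. Choose $c\in(0,1)$ and $L_i\to\infty$ with $\bar\alpha(L_i)\ge4cL_i^{-a}$, and let $n_i=\lceil L_i^{1+a}\rceil$. Then (3.1) holds with $\nu=c$. Monotonicity and (3.2) give $\beta\le\bar\alpha$. The limit $N+\tau P_c$ has a nonzero third cumulant, and the convergence of types theorem finishes the proof. $\square$

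For triples on the line, the bandwidth in (ii) is the customary $h_n=n^{-1/5}$.

## 4. Markov processes

Let $\{X_j\}$ be a real stationary Markov process. We assume that
$$\text{the densities }q^{(k)}\text{ of }(X_0,X_k),\ k\ge1,\text{ exist and have a common bound.} \tag{4.1}$$
This is the part of condition (4.1) of [14] which concerns pairs. Let $U$ be a set on which $p$ is bounded and bounded away from zero. On $U^m$ the density of $(X_{j_1},\dots,X_{j_m})$ is
$$p(y_1)\prod_{l=1}^{m-1}\frac{q^{(j_{l+1}-j_l)}(y_l,y_{l+1})}{p(y_l)}\le C^m. \tag{4.2}$$
Thus $(B_\infty)$ holds, and Theorem 2.1 applies with $r=\infty$.

The other two estimates of [14] can be treated at the same time. Let $q=q^{(1)}$, $y=(x,x')$ and $Y_j=(X_j,X_{j+1})$. Suppose that $p$ is continuous and positive at $x$ and $x'$, and that $q$ is continuous at $y$. Take kernels $K_1$ on $R$ and $K_2$ on $R^2$. Form $p_n$ with $K_1$ and bandwidth $b$, and put
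$$q_n(y)=\frac1{nb}\sum_{j=1}^nK_2\Big(\frac{y-Y_j}{b^{1/2}}\Big),\qquad t_n=\frac{q_n(y)}{p_n(x)},\qquad t=\frac{q(y)}{p(x)},$$
with $t_n=0$ if $p_n(x)=0$. Let $\sigma_1^2=p(x)\int K_1^2$ and $\sigma_2^2=q(y)\int K_2^2$.

Consider
$$\xi_j=\lambda_1K_1((x-X_j)/b)+\lambda_2K_2((y-Y_j)/b^{1/2}),$$
with $\lambda_1,\lambda_2$ so small that $|\xi_j|\le1$. The mixing coefficients of this sequence are at most $\alpha(k-1)$. Choose $U$ in (4.2) to be a neighborhood of both $x$ and $x'$. As in (2.4), each kernel term is $O(b)$ unless all its arguments lie in $U$. Factors whose indices differ by at least 2 involve different observations, so (4.2) gives (A1) of the appendix.

Since $|K_2(z)|\le C/(1+\|z\|^2)$, integrating a $K_2$ term over one of its two arguments gives $O(b^{1/2})$, uniformly in the other. The product of two different kernel terms which share an observation therefore has mean absolute value $O(b^{3/2})$. This gives (A2). With (2.1) it also gives (A3), the limit being $\lambda_1^2\sigma_1^2+\lambda_2^2\sigma_2^2$.

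Finally, when $p_n\ne0$,
$$t_n-\frac{Eq_n}{Ep_n}=\frac1{p_n}\Big[(q_n-Eq_n)-\frac{Eq_n}{Ep_n}(p_n-Ep_n)\Big].$$
Theorem 1 of the appendix, the Cramér–Wold device and Slutsky's theorem now prove the following.

THEOREM 4.1. *Assume* (4.1) *and the above conditions on $p$ and $q$, and let $b\to0$, $nb\to\infty$. Suppose either that $\sum\alpha(k)<\infty$, or that $\alpha(k)=O(k^{-a})$ with $0<a<1$ and $n^{(1-a)/(1+a)}b\to0$. Then*
$$(nb)^{1/2}\big(p_n(x)-Ep_n(x),\ q_n(y)-Eq_n(y)\big)$$
*converges in law to a pair of independent centered normal variables with variances $\sigma_1^2$ and $\sigma_2^2$. Moreover $(nb)^{1/2}[t_n-Eq_n(y)/Ep_n(x)]$ converges in law to $N(0,(\sigma_2^2+t^2\sigma_1^2)/p^2(x))$.*

We can now say how far $(D_0)$ may be relaxed in [14]. The bandwidth condition there is (4.2) of that paper, or (4) and (11) of its appendix, where the normalizing constant $h_n$ is our $nb$. It asks for a block length which is large compared with $n^{1/2}$ and small compared with $1/b$. Such a length exists exactly when $nb^2\to0$.

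COROLLARY 4.1. (i) *In Theorem* 4.1 *of* [14], *$(D_0)$ may be replaced by $\alpha(k)=O(k^{-1/3})$, but not by $\alpha(k)=O(k^{-a})$ for any $a<1/3$. If $\sum\alpha(k)<\infty$, all admissible bandwidths may be used.*

(ii) *In Theorem* 1 *of the appendix of* [14], *for stationary processes, $(D_0)$ may be replaced by $\alpha(k)=O(k^{-3/5})$, but not by $\alpha(k)=O(k^{-a})$ for any $a<3/5$. Conditions* (4) *and* (11) *there may be weakened to $b\to0$ if $\alpha(k)=o(k^{-3/2})$, but not if only $\alpha(k)=O(k^{-3/2})$.*

PROOF. The exponent $\gamma$ decreases strictly in $a$. It equals $1/2$ at $(r,a)=(\infty,1/3)$ and at $(r,a)=(3,3/5)$. Part (i) follows from Theorem 2.1 and, for smaller $a$, from Theorem 3.1(i) with $b=n^{-\gamma}$.

For (ii), let $\xi_j$ be the centered summands of [14], divided by their common bound. Assumption (A2) of that paper gives our (A1) for $m=2,3$, as well as our (A2) and (A3). The case $m=1$ follows from
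$$(E|\xi_1|)^2\le E\Big(n^{-1}\sum_{j\le n}|\xi_j|\Big)^2\le C(b/n+b^2)\le Cb^2 .$$
Theorem 1 below, with $r=3$, gives the positive assertions.

For the negative ones use Theorem 3.1 with $r=3$, and code $(R_j,X_j)$ as a real Markov process by a Borel isomorphism. The centered kernel terms are bounded by $|\zeta_j|+Cb$, so they satisfy (A2) of [14]. $\square$

## 5. Lower bounds for arbitrary estimates

Fix $r<\infty$ and positive numbers $a,s,M,C_0,H$. Let $\mathcal P$ be the class of stationary sequences in $R^d$ with the following three properties:

- $(B_r)$ holds globally with the constant $M$;
- $\alpha(k)\le C_0k^{-a}$ for $k\ge1$;
- $p$ has derivatives of order $\lceil s\rceil-1$, and these are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $H$.

Define
$$e_n=\begin{cases}
n^{-s/(2s+d)}, & a\ge a_r,\\[2pt]
\max\{n^{-s/(2s+d)},\ n^{-(1-1/r)a/(1+a)}\}, & a<a_r,\quad s\le(r-1)d,\\[2pt]
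n^{-s/[2s+d(2-r+r/a)]}, & 1<a<a_r,\quad s>(r-1)d,\\[2pt]
(n^{-1}\log n)^{s/(2s+2d)}, & a=1,\quad s>(r-1)d,\\[2pt]
n^{-as/[(1+a)(s+d)]}, & a<1,\quad s>(r-1)d.
\end{cases} \tag{5.1}$$
In every case $e_n\ge n^{-s/(2s+d)}$ for large $n$. The last line has the form of the rate for contaminated samples in [9], with contamination level $n^{-a/(1+a)}$.

THEOREM 5.1. *Minimax rate in probability.*

(i) *Let $K$ be a kernel with compact support whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish, and take $h=e_n^{1/s}$. Then*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P}P(|p_n(x)-p(x)|>Te_n)=0.$$

(ii) *There is $c_0>0$ such that, for all large $n$ and every estimate $\hat p_n$ based on $X_1,\dots,X_n$,*
$$\sup_{\mathcal P}P(|\hat p_n-p(x)|\ge c_0e_n)\ge1/4.$$

PROOF. (i) The bias is $O(h^s)=O(e_n)$. Apply Lemma 3 of the appendix with $\ell=\lceil\lambda n^{1/(1+a)}\rceil$, where $\lambda\ge1$ is fixed. Uniformly over $\mathcal P$,
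$$P(|p_n(x)-Ep_n(x)|>Te_n)\le C\lambda^{-1-a}+\frac{C[b+\Gamma(\ell)]}{T^2nb^2e_n^2}. \tag{5.2}$$
Lemma 2 with $\eta=1$ gives $\Gamma(\ell)\le C(b+\Sigma)$. Here
$$\Sigma=\sum_{L\le\ell}\min\{L^{1-a},\ b^2L^{1-a+2a/r}\},$$
the sum being over powers of two. In the five cases of (5.1), $\Sigma$ is at most a constant, depending on $\lambda$, times
$$b,\qquad b^2n^\gamma,\qquad b^{r-r/a},\qquad \log n,\qquad n^{(1-a)/(1+a)},$$
respectively. For the first and third bounds, split the sum at $L=b^{-r/a}$, after replacing $a$ by $a_r$ in the first. For the second, use the second entry of the minimum. For the last two, use the first entry.

Since $b=e_n^{d/s}$, each of these quantities is at most $nb^2e_n^2$, and so is $b$. Let $n\to\infty$, then $T\to\infty$, and then $\lambda\to\infty$ in (5.2).

(ii) Suppose that the laws of $(X_1,\dots,X_n)$ under two members of $\mathcal P$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Any estimate then errs by at least half the difference of the two values of $p(x)$, with probability at least $1/4$ under one of them. We construct such pairs. Below, $c>0$ is small and fixed, and the constants $C$ do not depend on it.

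Let $\phi_0$ be a normal density so widely spread that $\phi_0\le M/4$ and its Hölder constant is at most $H/2$. Let $\psi$ be a smooth density with compact support and $\psi(0)>0$. For small $v,\delta>0$ put
$$g(y)=v^{-1}\psi((y-x)/v^{1/d}),\qquad \phi_1=(1-\delta)\phi_0+\delta g .$$
If $\delta\le Ccv^{1+s/d}$, then $\phi_1$ has Hölder constant at most $H$ and is bounded by $M$. Also $\phi_1(x)-\phi_0(x)\asymp\delta/v$ as $v\to0$.

For independent observations take $v=n^{-d/(2s+d)}$ and $\delta=cv^{1+s/d}$. The divergence is at most $Cn\delta^2/v=Cc^2$. This gives the classical lower bound $n^{-s/(2s+d)}$.

Now let $a<a_r$. We choose $v$ and a set $\Lambda$ of powers of two. Let $L^*$ be the largest power of two not exceeding $n^{1/(1+a)}$.

If $s\le(r-1)d$, take $v=(L^*)^{-a/r}$ and $\Lambda=\{L^*\}$.

If $s>(r-1)d$, take $v=e_n^{d/s}$, and let $L_*$ be the least power of two not less than $v^{-r/a}$. The inequality $rd<s+d$ implies, in each of the last three cases of (5.1), that $L^*/L_*$ eventually exceeds a positive power of $n$. Take $\Lambda=\{L_*\}$ if $a>1$, and $\Lambda=\{L^*\}$ if $a<1$. If $a=1$, let $\Lambda$ consist of all powers of two from $L_*$ to $L^*$.

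Write $J=|\Lambda|$, and put
$$u_L=\Big(\frac{L^{1+a}}{nJ}\Big)^{1/2}\le1,\qquad \Delta=\sum_{L\in\Lambda}L^{-a}u_L .$$
In all cases $\sum_{L\in\Lambda}L^{-a}\le Cv^r$. Substitution gives
$$\begin{aligned}
\Delta/v&\asymp v^{r-1}\asymp n^{-(1-1/r)a/(1+a)}&&\text{if }s\le(r-1)d,\\
\Delta/v&\asymp v^{s/d}=e_n&&\text{if }s>(r-1)d.
\end{aligned} \tag{5.3}$$
In particular $\Delta\le Cv^{1+s/d}$.

Consider two processes of the form described in section 3, with one type of spell for each length $L\in\Lambda$. Their spell probabilities are, respectively,
$$\theta_L=cL^{-1-a}\qquad\text{and}\qquad\theta_L'=(1+u_L)\theta_L .$$
Let $\pi$ and $\pi'$ be the corresponding probabilities that some spell is active at time 0. Then $\pi\le\pi'\le Ccv^r$. In both processes, an observation has density $g$ during a spell and density $f=(\phi_0-\pi g)/(1-\pi)$ otherwise. Since $\pi g\le Ccv^{r-1}\to0$, the function $f$ is a density bounded by $M/2$ for large $n$.

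The two marginal densities are $\phi_0$ and $\phi_1$, with
$$\delta=\frac{\pi'-\pi}{1-\pi}=1-\prod_{L\in\Lambda}\Big(1-\frac{\theta_Lu_L}{1-\theta_L}\Big)^L\asymp c\Delta .$$
For both processes $E\,g_{R_0}(y)^r\le(M/2)^r+Cc$, and Lemma 3.1 gives $\beta(k)\le Cck^{-a}$. So both belong to $\mathcal P$ when $c$ is small.

Under either law, the sample is obtained by the same randomization from at most $n+L\le2n$ Bernoulli variables for each $L$. The divergence between the two laws of the sample is therefore at most
$$\sum_{L\in\Lambda}2n\,\frac{(\theta_L'-\theta_L)^2}{\theta_L(1-\theta_L)}\le4n\sum_{L\in\Lambda}\theta_Lu_L^2=4c .$$
Together with (5.3), this proves (ii). $\square$

## Appendix

For each $n$ let $\xi_1,\dots,\xi_n$ be a strictly stationary row of real random variables with $|\xi_j|\le1$. The dependence on $n$ is suppressed. Let $\alpha(k)\le1$ be a nonincreasing bound for the strong mixing coefficients of all the rows. Let $b=b_n\to0$ and $nb\to\infty$, and fix $r\in\{2,3,\dots,\infty\}$. Our assumptions are these.

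(A1) $E|\xi_{j_1}\cdots\xi_{j_m}|\le(Mb)^m$ for every finite $m$ with $1\le m\le r$, whenever the indices differ pairwise by at least 2.

(A2) $E|\xi_1\xi_2|=o(b)$.

(A3) $E\xi_1^2/b\to\sigma^2<\infty$.

Lemmas 1–3 use only (A1), and their constants depend only on $M$ and $r$.

For complex variables write $\operatorname{Cov}(U,V)=EUV-EU\,EV$. We need two known inequalities (see also [3]). If $U$ depends on $\xi_1,\dots,\xi_j$ and $V$ on $\xi_{j+k},\dots,\xi_n$, then, with an absolute constant $C$,
$$|\operatorname{Cov}(U,V)|\le C\alpha(k)^{1-2/m}\|U\|_m\|V\|_m,\qquad 2\le m\le\infty \tag{1}$$
(Davydov [4]). If $F_1,\dots,F_k$ have modulus at most 1 and depend on intervals of indices at mutual distances at least $g$, then
$$\Big|E\prod F_i-\prod EF_i\Big|\le16k\alpha(g) \tag{2}$$
(Volkonskii and Rozanov [15]).

LEMMA 1. *Let $I$ be an interval of at most $L$ indices, and let $W_I=\sum_{j\in I}|\xi_j|$. For every integer $1\le m\le r$,*
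$$\|W_I\|_m\le2(MLb+m).$$

PROOF. Let $W$ be the part of the sum with even indices, or the part with odd indices. Expand $W^m$ and group the terms according to which indices coincide. The number of partitions of $\{1,\dots,m\}$ into $k$ classes is at most $\binom mk m^{m-k}$: choose the least element of each class, and then assign the remaining elements. Since $|\xi_j|\le1$, (A1) gives
$$EW^m\le\sum_{k=1}^m\binom mk m^{m-k}(MLb)^k\le(MLb+m)^m .$$
Minkowski's inequality completes the proof. $\square$

For $\ell\le n$, let $\Gamma(\ell)$ be the supremum of
$$\frac1N\Big|\sum_{1\le j<k\le N}\operatorname{Cov}(U_j,V_k)\Big| .$$
The supremum is over $N\le\ell$ and over all complex $U_j$, $V_k$ such that $U_j$ is a function of $\xi_1,\dots,\xi_j$ with $|U_j|\le|\xi_j|$, and $V_k$ is a function of $\xi_k$ with $|V_k|\le|\xi_k|$.

LEMMA 2. *For $b\le\eta\le1$,*
$$\Gamma(\ell)\le E|\xi_1\xi_2|+C\eta b+C\eta^{-2}\sum_{\eta/b<L\le\ell}G(L), \tag{3}$$
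*where $L$ runs through the powers of two and*
$$G(L)=\begin{cases}\min\{L\alpha(L),\ Lb^2\alpha(L)^{1-2/r}\},& r<\infty,\\[2pt] Lb^2\alpha(L)+L^{-1}\alpha(L)^{1/2},& r=\infty.\end{cases}$$

PROOF. The pairs with $k=j+1$ contribute at most $N(E|\xi_1\xi_2|+M^2b^2)$ to the sum of covariances.

We partition the remaining pairs into rectangles. For $l\ge0$ let
$$d_l=\lceil k/2^l\rceil-\lceil j/2^l\rceil .$$
This sequence is nonincreasing, starts at $k-j\ge2$, and is eventually 0. Hence there is exactly one $l$ with $d_l\ge2$ and $d_{l+1}\le1$. For this $l$ we have $d_l\le2d_{l+1}+1\le3$.

Put $L=2^l$. Whether a pair $(j,k)$ is assigned to $l$ depends only on which of the blocks $((i-1)L,iL]\cap[1,N]$ contain $j$ and $k$. So the pairs assigned to $l$ form at most $2N/L$ disjoint rectangles $I\times I'$. In each of them $I$ and $I'$ have at most $L$ elements and $\min I'-\max I>L$. Only $L<N$ can occur.

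For one rectangle let $U=\sum_{j\in I}U_j$ and $V=\sum_{k\in I'}V_k$. Its contribution is $\operatorname{Cov}(U,V)$, and $|U|\le W_I$, $|V|\le W_{I'}$. By (A1),
$$|\operatorname{Cov}(U,V)|\le EW_IW_{I'}+EW_I\,EW_{I'}\le2(MLb)^2 .$$
All rectangles with $L\le\eta/b$ therefore contribute at most $CN\eta b$ in total.

Now let $L>\eta/b$. If $r<\infty$, apply (1) once with $m=\infty$, and once with $m=r$ together with Lemma 1. This gives
$$|\operatorname{Cov}(U,V)|\le C\min\{\alpha(L)L^2,\ \eta^{-2}\alpha(L)^{1-2/r}(Lb)^2\}\le C\eta^{-2}LG(L).$$
If $r=\infty$, we may suppose $\alpha(L)>0$ and take $m=2+\lceil\log(1/\alpha(L))\rceil$. Then $\alpha(L)^{-2/m}\le e^2$ and $m^2\alpha(L)\le C\alpha(L)^{1/2}$. Hence
$$|\operatorname{Cov}(U,V)|\le C\alpha(L)[(Lb)^2+m^2]\le CLG(L).$$
Multiplying by $2N/L$ and summing over $L$ proves (3). $\square$

We next compare characteristic functions. Let $S_N=\xi_1+\dots+\xi_N$, $S_0=0$ and $\varphi(u)=Ee^{iu\xi_1}$. For $u\ne0$, telescoping twice gives
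$$Ee^{iuS_N}-\varphi(u)^N=\sum_{k=1}^N\varphi(u)^{N-k}\operatorname{Cov}(e^{iuS_{k-1}},e^{iu\xi_k})=u^2\sum_{1\le j<k\le N}\operatorname{Cov}(U_j,V_k),$$
where
$$U_j=\frac{e^{iuS_j}-e^{iuS_{j-1}}}{u},\qquad V_k=\varphi(u)^{N-k}\,\frac{e^{iu\xi_k}-1}{u}.$$
These variables are of the kind allowed in the definition of $\Gamma$. Thus
$$|Ee^{iuS_N}-\varphi(u)^N|\le Nu^2\Gamma(\ell),\qquad N\le\ell. \tag{4}$$

Let $D\subset\{1,\dots,n\}$ be a union of $k$ intervals, each of length at most $\ell$, at mutual distances at least $g$. Write $S_D=\sum_{j\in D}\xi_j$. By (2), (4) and stationarity,
$$|Ee^{iuS_D}-\varphi(u)^{|D|}|\le16k\alpha(g)+nu^2\Gamma(\ell). \tag{5}$$

LEMMA 3. *For $1\le\ell\le n$ and $z>0$,*
$$P(|S_n-ES_n|>z)\le Cn\alpha(\ell)/\ell+Cn[b+\Gamma(\ell)]/z^2 .$$

PROOF. Cut $\{1,\dots,n\}$ into consecutive intervals of length $\ell$, the last possibly shorter. Let $D$ be the union of the odd-numbered ones, or of the even-numbered ones, and let $T=S_D-ES_D$. Since $\operatorname{Var}\xi_1\le Mb$, inequality (5) gives
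$$|1-Ee^{iuT}|\le32n\alpha(\ell)/\ell+nu^2[\Gamma(\ell)+Mb].$$
Now use the truncation inequality
$$P(|T|>2/v)\le v^{-1}\int_{-v}^v(1-\operatorname{Re}Ee^{iuT})\,du$$
with $v=4/z$, and add the bounds for the two choices of $D$. $\square$

THEOREM 1. *Let* (A1)–(A3) *hold, together with one of the following conditions:*

(i) *$r<\infty$ and $\alpha(k)=o(k^{-r/(r-1)})$, or $r=\infty$ and $\sum\alpha(k)<\infty$;*

(ii) *$\alpha(k)=O(k^{-a})$ with $a$ as in* (2.2), *and $n^\gamma b\to0$ with $\gamma$ as in* (2.3).

*Then $(nb)^{-1/2}(S_n-ES_n)$ converges in law to $N(0,\sigma^2)$.*

PROOF. We have $E\xi_1=O(b)$, so $\operatorname{Var}\xi_1/b\to\sigma^2$. Consider the centered sum of $N$ independent copies of $\xi_1$, divided by $(nb)^{1/2}$. By Lindeberg's theorem it converges to $N(0,\sigma^2)$ if $N/n\to1$. It tends to 0 in probability if $N/n\to0$.

(i) By (4), with $u=v(nb)^{-1/2}$ for fixed $v$, it suffices to prove that $\Gamma(n)=o(b)$. Fix $\eta$.

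If $r<\infty$, let $\delta_n=\sup_{L>\eta/b}L^{r/(r-1)}\alpha(L)$, which tends to 0. For $L>\eta/b$,
$$G(L)\le\min\{\delta_nL^{-1/(r-1)},\ \delta_n^{1-2/r}b^2L^{1/(r-1)}\}.$$
Split the sum over $L$ where the two entries are equal. Both parts are geometric series, and we obtain
$$\sum_{L>\eta/b}G(L)\le C\delta_n^{1-1/r}b=o(b).$$
If $r=\infty$, monotonicity of $\alpha$ gives
$$\sum_{L>\eta/b}G(L)\le2b^2\sum_k\alpha(k)+2(b/\eta)\,\alpha(\lfloor\eta/b\rfloor)^{1/2}=o(b).$$
In either case, (3) and (A2) show that $\limsup\Gamma(n)/b\le C\eta$. Since $\eta$ is arbitrary, $\Gamma(n)=o(b)$.

(ii) Put
$$g=\lceil\lambda_nn^{1/(1+a)}\rceil,\qquad \ell=\lceil\lambda_n^2n^{1/(1+a)}\rceil .$$
Since $n^\gamma b\to0$, we can let $\lambda_n\to\infty$ so slowly that $\ell=o(n)$ and $b\ell^\kappa\to0$. As $\kappa>0$, for fixed $\eta$ we have
$$\sum_{\eta/b<L\le\ell}G(L)\le Cb^2\ell^\kappa+o(b)=o(b).$$
Hence $\Gamma(\ell)=o(b)$, as before.

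Cut $\{1,\dots,n\}$ into intervals whose lengths are alternately $\ell$ and $g$, the last possibly incomplete. Let $D$ be the union of the long intervals and $D'$ the union of the short ones. Then $|D|/n\to1$ and $|D'|/n\to0$. Each of these sets consists of at most $n/\ell+1$ intervals at mutual distances at least $g$, and
$$(n/\ell+1)\alpha(g)=O(\lambda_n^{-2-a})\to0 .$$
By (5), the centered and normalized sums over $D$ and over $D'$ have the same limit laws as for independent summands. The first converges to $N(0,\sigma^2)$, and the second tends to 0 in probability. $\square$

## References

[1] K. B. Athreya and G. S. Atuncar, "Kernel estimation for real-valued Markov chains," *Sankhyā*, Ser. A, 60 (1998), 1–17.

[2] D. Bosq, F. Merlevède and M. Peligrad, "Asymptotic normality for density kernel estimators in discrete and continuous time," *J. Multivariate Anal.*, 68 (1999), 78–95.

[3] R. C. Bradley, *Introduction to Strong Mixing Conditions*, Vols. 1–3, Kendrick Press, 2007.

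[4] Yu. A. Davydov, "Convergence of distributions generated by stationary stochastic processes," *Theory Probab. Appl.*, 13 (1968), 691–696.

[5] Yu. A. Davydov, "Mixing conditions for Markov chains," *Theory Probab. Appl.*, 18 (1973), 312–328.

[6] J. Dedecker and F. Merlevède, "Necessary and sufficient conditions for the conditional central limit theorem," *Ann. Probab.*, 30 (2002), 1044–1081.

[7] T. A. Kuffner, S. M.-S. Lee and G. A. Young, "Block bootstrap optimality for density estimation with dependent data," arXiv:1909.02662 (2019).

[8] E. Liebscher, "Asymptotic normality of nonparametric estimators under α-mixing condition," *Statist. Probab. Lett.*, 43 (1999), 243–250.

[9] H. Liu and C. Gao, "Density estimation with contamination: minimax rates and theory of adaptation," *Electron. J. Statist.*, 13 (2019), 3613–3653.

[10] M. Longla, M. Peligrad and H. Sang, "On kernel estimators of density for reversible Markov chains," arXiv:1503.05987 (2015).

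[11] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Math. Phys.*, 74 (1980), 119–128.

[12] E. Rio, "About the Lindeberg method for strongly mixing sequences," *ESAIM Probab. Statist.*, 1 (1997), 35–61.

[13] P. M. Robinson, "Nonparametric estimators for time series," *J. Time Ser. Anal.*, 4 (1983), 185–207.

[14] G. G. Roussas, "Nonparametric estimation in Markov processes," *Ann. Inst. Statist. Math.*, 21 (1969), 73–87.

[15] V. A. Volkonskii and Yu. A. Rozanov, "Some limit theorems for random functions. I," *Theory Probab. Appl.*, 4 (1959), 178–197.

[16] W. B. Wu and J. Mielniczuk, "Kernel density estimation for linear processes," *Ann. Statist.*, 30 (2002), 1441–1459.
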